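# A Sharp Computational Threshold for Real-time Assignment of Indivisible Loads in O-RAN

Claude

*Autonomous unpublished manuscript*

***Abstract*—Processor pooling in O-RAN maps each virtualized base station (vBS) to one processing unit (PU) before its load is known. Learning algorithms for this task sample a discrete assignment from a fractional one, which leaves a quantization term in their regret. This paper determines how much of that term an efficient algorithm can remove. We consider a fixed pool of $J$ PUs and an arbitrarily large population of vBSs, of which $m$ are active in each slot with one unit of load each. Some unknown static assignment balances every slot perfectly. Unless NP = RP, the least cost that polynomial-time learning can guarantee is $\Phi^\star-(1+o(1))\Gamma/(2p\ln m)$ as $m$ grows. Here $\Phi^\star$ is the limiting cost of independent sampling, $p$ is the growth exponent of the cost, and $\Gamma$ is the value of a $J\times J$ semidefinite program. The formula covers convex costs of power growth and deadline-miss probabilities. The lower bound holds for all rational capacity shares, and our algorithm matches it when no PU holds more than half of the capacity. With identical PUs, efficient learning removes only a fraction $(1+o(1))/(2(J-1)\ln m)$ of the throughput loss, although exponential-time learning removes all of it.**

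## I. Introduction

Virtualized radio access networks decode the traffic of many cells on a shared pool of processors. Since cells rarely peak together, a pool needs less hardware than dedicated equipment [2], [3]. To realize this gain, the operator must learn which cells can share a PU. A transport block (TB) cannot be split among PUs, and a TB that misses its deadline is lost.

Online convex optimization (OCO) is a natural tool for this task [4], [5]. FairRIC [1] applies it at every transmission time interval (TTI). It learns a fractional assignment and then samples one PU for each vBS. For nonlinear utilities, its fairness regret contains a *quantization error*, inherited from [6], that does not decrease with time.

This term decides whether learning delivers the pooling gain. Some error is inevitable when only fractional assignments are good. Suppose, however, that one discrete assignment is perfect in every slot. Exponential weights over all assignments then has vanishing loss, but takes exponential time. Discrepancy theory shows that efficient algorithms must retain some error [7]. It does not say whether they retain one percent of the error of independent sampling or all of it.

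This paper shows that they retain almost all of it, and computes the remainder. For a fixed pool, $m$ unit-size TBs per slot and $m\to\infty$, we obtain the following results.

- It is NP-hard to improve on independent sampling by more than $(1+o(1))\Gamma/(2p\ln m)$, even when a perfect assignment exists (Theorem 2).
- A polynomial-time online algorithm achieves this improvement whenever a perfect assignment exists and no PU holds more than half of the capacity (Theorem 1).
- For identical PUs, and unless NP = RP, these bounds determine the best efficient throughput loss, deadline-miss probability and $\alpha$-fairness regret under the utility of [1]. A fixed number $b$ of bits chosen after seeing the load is worth much more: it scales the imbalance by $\Theta(2^{-b/(J-1)})$ (Sec. IV).

The lower bound rests on a test whose queries are always exactly balanced under a valid encoding. Any assignment of low cost must be close to a linear function that stays nonnegative, and a moderate-deviation estimate for that function gives the exact constant.

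## II. System Model & Problem Statement

**Background.** A set of $I$ vBSs shares $J\ge2$ PUs. PU $j$ holds a share $q_j>0$ of the capacity. The shares sum to one and are rational, with common denominator $Q$. In slot $t$, a set $S_t$ of exactly $m$ vBSs is active, where $Q$ divides $m$, and each active vBS has one unit-size TB. The sequence $S_1,\dots,S_T$ is arbitrary but fixed in advance. The controller chooses $x_t:[I]\to[J]$ and only then observes $S_t$.

**Notation.** We write $L=\ln m$, $[\cdot]_+=\max\{0,\cdot\}$ and $\langle A,M\rangle=\operatorname{tr}(AM)$. The Euclidean or Frobenius norm is $|\cdot|$, and $\|\cdot\|_k$ is the $L^k$ norm of a random variable. Positive constants $c,C$ depend only on $q$ and the cost, and may change between lines. Asymptotic notation refers to $m\to\infty$ and is uniform in $I$, the traffic and the assignment. Proofs are in the appendix.

Let $n_j$ count the vBSs of $S$ that $x$ sends to PU $j$. The normalized imbalance is
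$$d(x,S)=\frac{n-mq}{\sqrt m}\in\mathcal H=\Big\{d\in\mathbb R^J:\sum_jd_j=0\Big\}.$$
Traffic is *balanceable* if some $x^\star$ has $d(x^\star,S_t)=0$ for all $t$. A cost $\varphi:\mathcal H\to[0,\infty)$ with $\varphi(0)=0$ is *admissible with exponent $p$* in either of two cases:

- **(a)** $\varphi$ is convex and $c|d|^p-C\le\varphi(d)\le C(1+|d|^p)$, with $p\ge1$.
- **(b)** $\varphi(d)=\mathbb 1\{d\notin\mathcal K\}$ for a compact convex $\mathcal K$ with nonempty interior in $\mathcal H$. Here we set $p=1$.

Type (a) includes the overflow $\sum_j[d_j]_+$, the excess makespan $\max_jd_j/q_j$, and $\sum_j|d_j|^p$. Type (b) includes the event that a deadline is missed when PU $j$ can decode $q_jm+\beta\sqrt m$ TBs, for fixed $\beta>0$.

Fix $m$. A cost level is *attainable* if there are a randomized polynomial-time policy and a polynomial $T(I)$ such that, on every balanceable sequence of length $T(I)$, the expected average cost is at most that level. Our goal is to find the infimum $\mathcal C_m$ of the attainable levels. Without the limit on running time it would be zero, because exponential weights over $J^I$ assignments has average regret $O(m^{p/2}\sqrt{I\ln J/T})$.

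Let $G\sim\mathcal N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(q)-qq^\top$, and put $\Phi(a)=\mathbb E\varphi(a+G)$ for $a\in\mathcal H$. Appendix A shows that $\Phi$ has a unique minimizer $a^\star$, and that its Hessian $A$ there is positive definite on $\mathcal H$. Define $\Phi^\star=\Phi(a^\star)$ and
$$\Gamma=\max\big\{\langle A,M\rangle:\ M\succeq0,\ M\mathbf 1=0,\ M_{jj}\le q_j^2\ \ \forall j\big\}>0,\tag{1}$$
and let $M^\star$ be a maximizer. The next lemma shows how unequal sampling probabilities reduce the cost.

**Lemma 1.** Let $m$ TBs be assigned independently, TB $i$ with probability vector $q+f_i$. Put $a=m^{-1/2}\sum_if_i$, $M=m^{-1}\sum_if_if_i^\top$ and $B=\Phi^\star-\frac12\langle A,M\rangle$. Then
$$\mathbb E\varphi(d)\ge B-C\big(|M|^2+|a|/\sqrt m+m^{-1/4}\big),\tag{2}$$
$$\mathbb E\varphi(d)\le B+C\big(|M|^2+|a-a^\star|+|a-a^\star|^p+m^{-1/4}\big).\tag{3}$$

In particular, sampling every vBS from $q+a^\star/\sqrt m$ costs $\Phi^\star+O(m^{-1/4})$ and needs no learning. To do better, we make $M$ large while keeping $a$ near $a^\star$.

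*1) Learning Step:* We run projected gradient descent [8] over $\mathcal E=\{X\succeq0: X_{ii}=1\ \forall i\}$ with losses $\mathbf 1_{S_t}^\top X\mathbf 1_{S_t}$. This learns correlations under which the active vBSs cancel each other.

*2) Sampling Step:* We perturb the sampling probabilities by Gaussian vectors with these correlations, in the manner of [9], [10].

**Algorithm 1** Correlated Sampling

> **Require:** $I,T,m,q,p,a^\star,M^\star$.
> 1. Set $L'=L+4\ln L$ and $X_1=\mathrm{Id}$.
> 2. **for** $t=1$ to $T$ **do**
> 3. &emsp;Draw centered jointly Gaussian $Z_1,\dots,Z_I$ with $\mathbb EZ_iZ_{i'}^\top=X_{t,ii'}M^\star/(pL')$.
> 4. &emsp;Set $y_i=q+a^\star/\sqrt m+Z_i$. If $y_i$ has a negative entry, reset $y_i=q$.
> 5. &emsp;Sample $x_t(i)\sim y_i$ independently for all $i$.
> 6. &emsp;Observe $S_t$ and set $X_{t+1}=\mathrm{Proj}_{\mathcal E}\big(X_t-\frac{2I}{m\sqrt T}\mathbf 1_{S_t}\mathbf 1_{S_t}^\top\big)$.
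> 7. **end for**

As usual, we ignore the inverse-polynomial numerical errors in projections and Gaussian samples.

**Theorem 1.** Let $\varphi$ be admissible and $\max_jq_j\le1/2$. On every balanceable sequence with $T\ge I^2m^{2p}$, Alg. 1 ensures
$$\frac1T\sum_{t=1}^T\mathbb E\varphi(d(x_t,S_t))\le\Phi^\star-(1-o(1))\frac{\Gamma}{2p\ln m}.$$

**Discussion.** A perturbation of standard deviation $q_j/\sqrt{pL}$ makes a probability negative with probability about $m^{-p/2}$. The resulting reset may displace a constant fraction of the active TBs, at a cost of order $m^{p/2}$. This balance sets the step size of Alg. 1. The next section shows that it binds every efficient policy.

## III. Accounting for Computational Limits

For an absolute $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable graphs (YES) from graphs in which every 3-coloring leaves an $\varepsilon_0$ fraction of the edges monochromatic (NO) [11]. We turn such a graph into traffic in three steps. Put
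$$\lambda=\lceil\ln L\rceil,\qquad N=\lambda^8,\qquad\rho=\lambda^{-6},\qquad R=6^N.$$
Then $R=m^{o(1)}$ and $1/R=o(1/L)$.

*1) Game:* Orient the edges arbitrarily. A *question* is an $N$-tuple of edges and vertices. A *label* for it gives each vertex entry a color, and each edge entry an ordered pair of distinct colors. Draw a question $u$ of $N$ independent uniform edges, and identify its labels with $[R]$. Obtain $v$ by replacing each entry, independently with probability $\rho$, by a uniformly chosen endpoint. Let $\sigma$ be the restriction map from labels of $u$ to labels of $v$. A labeling wins if $\sigma$ maps the label of $u$ to that of $v$.

In the YES case, a proper coloring always wins. In the NO case, Raz's theorem [12] gives an absolute $\theta<1$ such that the $h$-fold repetition of the edge-versus-endpoint game has value at most $\theta^h$. Condition on the replaced positions and on the other entries. It follows that every labeling, even a randomized one, wins with probability at most
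$$(1-\rho+\rho\theta)^N\le e^{-(1-\theta)\lambda^2}.\tag{4}$$

For $w\in\mathbb R^R$, define $\sigma w$ by $(\sigma w)(\ell')=\sum_{\sigma(\ell)=\ell'}w(\ell)$.

**Lemma 2.** In the NO case, give each question $v$ a vector $w_v$ indexed by its labels, with $|w_v|\le1$. Suppose that $\mathbb E\max_{\ell'}|(\sigma w_u-w_v)(\ell')|\le L^{-4}$. Let $h_u$ retain the entries of $w_u$ of magnitude above $L^{-2}$, and be zero elsewhere. Then
$$\mathbb E|h_u|^2\le C\lambda^{-2}\,\mathbb E|w_u|^2+CL^{-2}.$$

*2) Test:* A *point* is a pair $(v,z)$, where $z$ gives each label of the question $v$ a symbol in $\mathbb Z_Q$. Draw $(u,v,\sigma)$ as above, and with probability $1/2$ replace $(v,\sigma)$ by $(u,\mathrm{id})$. Draw independent uniform strings $z$ for $u$ and $z'$ for $v$. Let $z^\ell$ be $z$ with coordinate $\ell$ overwritten by $z'_{\sigma(\ell)}$. The *test* is the following multiset of $RQ$ points:

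- $(v,z')$, once;
- $(u,z)$, with multiplicity $R-1$;
- $(u,z^\ell+s\mathbf 1)$, for each $\ell\in[R]$ and each $s\in\mathbb Z_Q\setminus\{0\}$.

Every point except the first is distributed as $(u,z)$.

**Lemma 3.** In the NO case, let $f$ map points to $[-q_j,1-q_j]$, and let $\Delta$ be its sum over a test. Suppose that $\mathbb E|\Delta|^k\le R^{p+5}m^{-p/2}$ for $k=p$ or for $k=2$. Then
$$\mathbb Ef(u,z)^2\le(1+o(1))\frac{q_j^2}{pL},\qquad\mathbb Ef(u,z)^4=o(1/L).$$

*3) Traffic:* Replace each point by a *block* of $\lceil m^{p+4}\rceil$ vBSs. Let $r=1$ for costs of type (a), and $r=\lfloor\sqrt m\rfloor$ for type (b). Put $\kappa=\lfloor m/(rRQ)\rfloor$, and add $m_0=m-\kappa rRQ$ extra vBSs that are always active.

To generate a slot, draw $r$ independent tests. For each occurrence of a point, activate $\kappa$ independent uniform members of its block. Finally, condition on all drawn vBSs being distinct. For fixed $m$, the resulting distribution $\mathcal D$ can be listed in polynomial time.

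**Theorem 2.** For every $q$ and every admissible $\varphi$, there is a sequence $\varepsilon_m\to0$ with the following property. For each sufficiently large multiple $m$ of $Q$, it is NP-hard to distinguish these cases for an explicit distribution $\mathcal D$ on $m$-subsets of $[I]$:

1. Some assignment has $d(x,S)=0$ on the entire support of $\mathcal D$.
2. Every assignment has $\mathbb E_{S\sim\mathcal D}\,\varphi(d(x,S))\ge\Phi^\star-(1+\varepsilon_m)\Gamma/(2p\ln m)$.

Combining the two bounds gives our main result.

**Theorem 3.** Assume NP $\ne$ RP, and let $\varphi$ be admissible. If $\max_jq_j\le1/2$, then
$$\boxed{\ \mathcal C_m=\Phi^\star-(1+o(1))\frac{\Gamma}{2p\ln m}\ }$$
For every other $q$, the same lower bound holds, and $\mathcal C_m\le\Phi^\star+O(m^{-1/4})$.

**Discussion.** The hard traffic is i.i.d., and the bound holds even if its distribution is known. Fractional and discrete benchmarks both have zero cost on it. The error is therefore due to computation alone.

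**Practical considerations.** These are worst-case asymptotic results. The hard instances have $I\gg m$, and the $o(1)$ terms decay slowly, so they give no numerical prediction for a small deployment. Alg. 1 runs in polynomial time, but we do not claim that its projection fits in a TTI. When one PU holds more than half of the capacity, we leave the second-order term open.

## IV. Performance Implications

In this section the PUs are identical, unless stated otherwise, and we assume NP $\ne$ RP.

### A. Throughput and Reliability

**Corollary 1.** If $\varphi$ is admissible and invariant under permutations of the PUs, then
$$\mathcal C_m=\mathbb E\varphi\big(\sqrt{1-\gamma_m}\,G\big),\qquad\gamma_m=\frac{1+o(1)}{p(J-1)\ln m}.$$

Thus efficient learning is worth exactly a reduction of the load variance by the fraction $\gamma_m$. This applies with $p=1$ to the deadline-miss probability, the makespan and the overflow. For $\sum_j|d_j|^p$, the exponent cancels: the relative gain is $(1+o(1))/(2(J-1)\ln m)$ for every $p\ge1$.

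The leading term is also optimal in the general model of [1].

**Proposition 1.** Allow arbitrary capacities, arbitrary processing times $s_{t,ij}\in[0,1]$, and any traffic with at most $m$ active vBSs per slot. Let the loss be the total work in excess of capacity. A no-regret OCO algorithm followed by independent sampling has expected average regret at most $\sqrt{(J-1)m/(2\pi)}+J$, plus its vanishing OCO term. No polynomial-time policy improves the leading constant within a polynomial horizon, even against the best discrete assignment.

### B. Fairness

In our setting, the experimental utility of [1] equals $1-\frac1m[Jn_j/m-1]_+$ for an active vBS on PU $j$, and $1$ for an idle vBS. Fairness regret compares the $\alpha$-fairness of the time-averaged utilities with that of the best static assignment.

**Corollary 2.** Fix $\alpha\ge0$. On balanceable traffic, the least expected fairness regret that polynomial-time policies can guarantee within a polynomial horizon is
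$$\Big(1-\frac{1+o(1)}{2(J-1)\ln m}\Big)\sqrt{\frac{J-1}{2\pi m}}.$$

Here the benchmark gives every vBS utility one in every slot. Hence the perturbation term $\Sigma_T$ of [1], [5] is zero, and this obstruction is separate from the impossibility result of [5].

### C. Real-time Information

Suppose that the controller prepares $2^b$ assignments in each slot, and a broker picks one after seeing $S_t$.

**Corollary 3.** For fixed $b$ and all sufficiently large $m$, the least attainable value of $\mathbb E|d|$ is $\Theta(2^{-b/(J-1)})$, with constants depending only on $J$. Independent uniform assignments achieve this order.

## V. Literature Review

**Resource allocation and online learning.** Compute sharing in virtualized RANs is studied in [2]–[4], and long-term fairness in [5], [13]. The quantization bounds in [1], [6] are upper bounds for particular rounding rules. Stochastic load balancing admits constant-factor approximations when jobs are independent [14]. With correlated jobs on identical machines, reserving two machines per job and choosing between them later also gives a constant factor [15].

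**Discrepancy and semidefinite rounding.** Charikar, Newman and Nikolov [7] proved that it is NP-hard to distinguish discrepancy $0$ from $\Omega(\sqrt n)$ for $O(n)$ sets on $n$ elements. Zhang [16] proved a constant gap for the covariance of signed sums. These results do not determine the optimal constant. Bhattiprolu, Guruswami and Lee [17] use the same vector relaxation as ours, but count monochromatic edges.

For two identical PUs and quadratic cost, our problem is a special case of maximizing the gain of a cut. The offline guarantee in that case follows from the rounding of [9], [10], as analyzed by O'Donnell and Wu [19]. The matching lower bounds [18], [19] use Unique Games and concern general graphs, not perfectly balanceable set systems.

**Hardness of approximation.** Chan's theorem on pairwise independence [20] suggests our leading term for Lipschitz costs and *almost* balanceable traffic. Raghavendra [21] expresses thresholds for almost satisfiable instances as semidefinite integrality gaps, assuming the Unique Games Conjecture. Recent preprints establish that conjecture and the 2-to-1 conjecture with perfect completeness [22]. We use none of these results. Theorem 2 evaluates the threshold and holds with exact balance.

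Several ingredients are borrowed. Duplicating variables and exploiting bounded linear functions come from Arora et al. [23]. Smooth games are due to Khot [24], and [25], [26] use them to decode linear coefficients. The regime with $\rho N$ large and $\rho^2N$ small appears in [27]. Our contributions are the balanced test, its sharp analysis, and the resulting formula for general costs and capacities.

## VI. Conclusion

Unless NP = RP, the quantization error in real-time processor assignment cannot be learned away, even when a perfect static assignment exists. For unit loads and a fixed pool, efficient learning removes at most an $O(1/\ln m)$ fraction of it. We determined the exact constant when no PU holds more than half of the capacity. Larger worst-case gains require additional structure in the traffic, or information about the current slot.

## Appendix

### A. Proof of Lemma 1

*Shape of $\Phi$.* For a small symmetric matrix $\Xi$ on $\mathcal H$, let $F(a,\Xi)=\mathbb E\varphi(a+G_\Xi)$ with $G_\Xi\sim\mathcal N(0,\Sigma-\Xi)$. Differentiating the density shows that $F$ is smooth and that $\nabla_\Xi F=-\frac12\nabla_a^2F$.

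For type (a), $F(\cdot,\Xi)$ is convex and tends to infinity. Its second derivative in any direction integrates a positive density against the second derivative of $\varphi$ in that direction. The latter is a nonnegative measure, and it is nonzero because $\varphi$ is not affine on any line. So the Hessian is positive definite.

For type (b), choose coordinates in which $G_\Xi$ is standard. The Hessian of $\ln(1-F)$ in $a$ is $\operatorname{Cov}(W)-\mathrm{Id}$, where $W$ is $a+G_\Xi$ conditioned on $\mathcal K$. By Caffarelli's contraction theorem [28], $W$ is a 1-Lipschitz image of a standard Gaussian. It is bounded, and the Gaussian Poincaré inequality is tight only for affine functions. Hence $\operatorname{Cov}(W)\prec\mathrm{Id}$. Also, $F\to1$ at infinity.

In both cases $F(\cdot,\Xi)$ is quasi-convex, and $\Phi$ has a unique minimizer with positive definite Hessian.

*Expansion.* Put $b=a-a^\star$ and $B_\Xi=\Phi^\star-\frac12\langle A,\Xi\rangle$. Taylor's theorem gives
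$$F(a,\Xi)=B_\Xi+\tfrac12b^\top Ab+O(|b|^3+|b||\Xi|+|\Xi|^2).$$
So there is $\delta>0$ such that, for $|b|,|\Xi|\le\delta$,
$$c|b|^2-C|\Xi|^2\le F(a,\Xi)-B_\Xi\le C(|b|^2+|\Xi|^2).\tag{5}$$
Choose $\delta_1\le\delta$ so that, for $|\Xi|\le\delta_1$, (5) gives $F(a,\Xi)>F(a^\star,\Xi)$ on the sphere $|b|=\delta$. Quasi-convexity then extends $F(a,\Xi)\ge B_\Xi-C|\Xi|^2$ to all $a$.

*Normal approximation.* The vector $d$ has mean $a$. With $\bar f=a/\sqrt m$, its covariance is $\Sigma-\Xi$, where
$$\Xi=M-\operatorname{diag}(\bar f)+q\bar f^\top+\bar fq^\top.$$
Thus $\Xi$ and $\bar f$ are bounded, and $|\Xi-M|\le C|a|/\sqrt m$. It suffices to prove (2) and (3) with $\Xi$ in place of $M$.

We always have $0\le\mathbb E\varphi(d)\le C(1+|b|^p)$. This proves both bounds when $|\Xi|>\delta_1$, and proves (3) when $|b|>\delta$. For type (a) and $|a|>L$, Jensen's inequality gives $\mathbb E\varphi(d)\ge\varphi(a)\ge cL-C$, which proves (2).

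In the remaining cases we use Bentkus's theorem [29]. For a sum of independent centered vectors $Y_i$ with identity covariance in fixed dimension, the error of the normal approximation on any convex set is $O(\sum_i\mathbb E|Y_i|^3)$. Here this is $O(m^{-1/2})$, which handles type (b).

For type (a) with $|a|\le L$, truncate $\varphi$ at $C(1+(2L)^p)$ and integrate the bound over its convex sublevel sets. The error is $O(L^pm^{-1/2})$. The truncation matters only if $|d-a|>L$, and its effect is $O(L^pe^{-cL^2})$ by sub-Gaussian tails. In both cases $|\mathbb E\varphi(d)-F(a,\Xi)|\le Cm^{-1/4}$, and the expansion finishes the proof. ∎

### B. Proof of Theorem 1

Since $\max_jq_j\le1/2$, the shares are the side lengths of a closed, possibly degenerate, planar polygon. So there are unit vectors $w_j$ with $\sum_jq_jw_j=0$. The Gram matrix of $(w_{x^\star(i)})_i$ belongs to $\mathcal E$ and has zero loss in every slot.

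The set $\mathcal E$ has diameter at most $2I$, and the gradients have norm $m$. The regret bound of [8] therefore gives
$$\frac1T\sum_t\epsilon_t\le\frac{2I}{\sqrt T}\le2m^{-p},\qquad\text{where }\epsilon_t=\frac{\mathbf 1_{S_t}^\top X_t\mathbf 1_{S_t}}m\in[0,m].\tag{6}$$

Fix a slot. We have $Z_i\in\mathcal H$ and $\operatorname{Var}Z_{ij}\le q_j^2/(pL')$. The Gaussian tail bound shows that $y_i$ is reset with probability at most $Ce^{-pL'/2}=C(m^{-1/2}L^{-2})^p$.

Write $f_i=y_i-q=a^\star/\sqrt m+Z_i+e_i$. The error $e_i$ vanishes unless $y_i$ is reset, and $|e_i|\le C+|Z_i|$. For a large constant $D$, we have $\mathbb E[|Z_i|^p;|Z_i|>D]\le Ce^{-pL'}$. Hence $\|e_i\|_p\le Cm^{-1/2}L^{-2}$.

Apply Lemma 1 conditionally on the $Z_i$. The Gaussian vector $m^{-1/2}\sum_{i\in S_t}Z_i$ has covariance $\epsilon_tM^\star/(pL')$, so
$$\|a-a^\star\|_p\le C\sqrt{\epsilon_t}+CL^{-2}.$$
Use $\epsilon_t^{p/2}\le m^{(p-1)/2}\sqrt{\epsilon_t}$, (6) and Jensen's inequality to obtain
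$$\frac1T\sum_t\mathbb E\big(|a-a^\star|+|a-a^\star|^p\big)=O(L^{-2}).\tag{7}$$

By Cauchy–Schwarz and the reset probability, $\mathbb E|f_i-Z_i|^2\le m^{-c}$. Thus $\mathbb EM=M^\star/(pL')+o(1/L)$. Also $\mathbb E|M|^2\le\max_i\mathbb E|f_i|^4=O(L^{-2})$. Substituting into (3), and using $L'/L\to1$, proves the theorem. ∎

### C. Proof of Lemma 2

Identify the labels of an edge with $\mathbb Z_6$, in the order $12,13,23,21,31,32$. Two distinct labels agree at an endpoint exactly when they are adjacent in this cycle, and then at only one endpoint. Hence
$$K(\ell,\ell'):=\Pr[\sigma(\ell)=\sigma(\ell')\mid u]=\prod_{i=1}^N\Big(\mathbb 1\{\ell_i=\ell_i'\}+\frac\rho2\mathbb 1\{\ell_i-\ell_i'=\pm1\}\Big).$$
This convolution operator on $\mathbb Z_6^N$ has eigenvalues $\Lambda(\xi)=\prod_i(1+\rho\cos(\pi\xi_i/3))$.

For uniform $\xi$, let $Y=\rho\sum_i\cos(\pi\xi_i/3)$. It is centered and sub-Gaussian with variance proxy $\rho^2N=\lambda^{-4}$, and $Y-\lambda^{-4}\le\ln\Lambda\le Y$. Therefore:

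- $|\Lambda-1|\le C/\lambda$ whenever $|Y|\le1/\lambda$;
- $\Pr[|Y|>1/\lambda]\le2e^{-\lambda^2/2}$;
- $\mathbb E(\Lambda-1)^4\le1+\mathbb Ee^{4Y}\le C$.

The vector $h=h_u$ has at most $L^4$ nonzero entries. Its Fourier transform satisfies $\mathbb E_\xi|\hat h|^2=|h|^2$ and $|\hat h(\xi)|^2\le L^4|h|^2$. By Parseval and Cauchy–Schwarz,
$$|(K-\mathrm{Id})h|^2\le C\big(\lambda^{-2}+L^4e^{-\lambda^2/4}\big)|h|^2\le C\lambda^{-2}|h|^2.$$
Since $h_u^\top w_u=|h_u|^2$, we get
$$\mathbb E\big[(\sigma h_u)^\top(\sigma w_u)\mid u\big]=h_u^\top Kw_u\ge\tfrac12|h_u|^2-C\lambda^{-2}|w_u|^2.\tag{8}$$

We now bound the left side from above. Since $\sum_\ell|h_u(\ell)|\le L^2$, replacing $\sigma w_u$ by $w_v$ changes its expectation by at most $L^{-2}$. Moreover,
$$(\sigma h_u)^\top w_v\le L^2\Big(\sum_\ell h_u(\ell)^2w_v(\sigma(\ell))^2\Big)^{1/2}.$$
Let the two sides of the game choose labels independently, with probabilities at least $h_u(\cdot)^2$ and $w_v(\cdot)^2$. By (4), the inner sum has expectation at most $e^{-c\lambda^2}$. Hence the left side of (8) has expectation at most $L^{-2}+L^2e^{-c\lambda^2/2}\le2L^{-2}$. ∎

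### D. Proof of Lemma 3

Write $f_v=f(v,\cdot)$ and $\mu_v=\mathbb E_zf_v(z)$. Define the linear part of $f_v$ by
$$g_{v,\ell}(s)=\mathbb E[f_v(z)\mid z_\ell=s]-\mu_v,\qquad g_v(z)=\sum_\ell g_{v,\ell}(z_\ell).$$
Then $\sum_sg_{v,\ell}(s)=0$ and $\operatorname{Var}g_v\le\operatorname{Var}f_v\le1$. Put $\eta=\|\Delta\|_k\le m^{-1/5}$.

*Step 1: $f$ is nearly linear.* Given $z'$, the string $z^\ell+s\mathbf 1$ has coordinate $\ell$ equal to $z'_{\sigma(\ell)}+s$, and its other coordinates are uniform. Summing over $s\ne0$ and over $\ell$ gives
$$\mathbb E[\Delta\mid u,v,\sigma,z']=f_v(z')-g_u(z'\circ\sigma)+(RQ-1)\mu_u.$$
In each of the two branches of the test, this has $L^k$ norm at most $2\eta$. Averaging over $z'$ in the identity branch gives $\|RQ\mu_u\|_k\le2\eta$. Consequently,
$$\|f_u(z)-g_u(z)\|_k\le4\eta,\qquad\|f_v(z')-g_u(z'\circ\sigma)\|_k\le4\eta,\tag{9}$$
where the second norm is over the original game.

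*Step 2: large coefficients.* For each symbol $s$, let $w_v^s=(g_{v,\ell}(s)/Q)_\ell$, which has norm at most one. Put $\psi(z')=g_u(z'\circ\sigma)-f_v(z')$. For fixed $(u,v,\sigma)$,
$$Q(\sigma w_u^s-w_v^s)(\ell')=\mathbb E[\psi\mid z'_{\ell'}=s]-\mathbb E\psi.$$
This has magnitude at most $(Q+1)\mathbb E_{z'}|\psi|$. By (9), Lemma 2 applies to each family $w^s$.

Call $\ell$ *heavy* for $u$ if $\max_s|g_{u,\ell}(s)|>QL^{-2}$, and *light* otherwise. Split $g_u=g_u^{\rm h}+g_u^{\rm l}$ accordingly, with variances $W_u$ and $V_u$. Then $W_u\le Q^2\sum_s|h_u^s|^2$ and $\sum_s|w_u^s|^2=(W_u+V_u)/Q$. Summing Lemma 2 over $s$ and rearranging gives
$$\mathbb EW_u\le C\lambda^{-2}\,\mathbb EV_u+CL^{-2}.\tag{10}$$

*Step 3: small coefficients.* We use Kolmogorov's lower exponential bound [30, Thm. 5.2.2]. Fix $\zeta>0$, and let $Y$ be a sum of independent centered variables bounded by $\tau$, with total variance $\nu^2$. If $x$ is sufficiently large and $x\tau/\nu$ is sufficiently small, depending only on $\zeta$, then $\Pr[Y\le-x\nu]\ge e^{-(1+\zeta)x^2/2}$.

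Put $\nu_0^2=(1+\zeta)^4q_j^2/(pL)$, and suppose that $V_u>\nu_0^2$. Choose light terms whose sum $Y$ has variance $\nu^2\in[\nu_0^2,\nu_0^2+Q^2L^{-4}]$. Take $x=(1+\zeta)q_j/\nu$. Then $x\to\infty$, $x^2\le pL/(1+\zeta)^2$, and $x\tau/\nu=O(1/L)$ for $\tau=QL^{-2}$. Hence
$$\Pr[Y\le-(1+\zeta)q_j]\ge m^{-p/(2+2\zeta)}.$$
The other terms of $g_u$ are centered and independent of $Y$. Since $f_u\ge-q_j$, Jensen's inequality yields
$$\mathbb E_z|f_u-g_u|^k\ge\mathbb E[-q_j-g_u]_+^k\ge\mathbb E[-q_j-Y]_+^k\ge(\zeta q_j)^km^{-p/(2+2\zeta)}.$$
By (9), the left side has mean at most $m^{-p/2+o(1)}$ over $u$. So $\Pr[V_u>\nu_0^2]$ is at most a negative power of $m$. As $V_u\le1$ and $\zeta$ is arbitrary, this and (10) give
$$\mathbb EV_u\le(1+o(1))\frac{q_j^2}{pL},\qquad\mathbb EV_u^2=O(L^{-2}),\qquad\mathbb EW_u=o(1/L).$$

*Step 4: moments.* Let $\bar g_u$ be $g_u$ clipped to $[-1,1]$, so that $|f_u-\bar g_u|\le|f_u-g_u|$. Then $\mathbb Ef^2\le\mathbb E(V_u+W_u)+8\eta$, which is the first claim. For the second, $\mathbb Ef^4\le\mathbb E\bar g_u^4+16\eta$, and
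$$\bar g_u^4\le8(g_u^{\rm h})^2+8(g_u^{\rm l})^4,\qquad\mathbb E_z(g_u^{\rm l})^4\le3V_u^2+Q^2L^{-4}V_u.$$
All terms have expectation $o(1/L)$. ∎

### E. Proof of Theorem 2

*YES case.* Label the questions by a proper coloring. Give the point $(v,z)$ the symbol that $z$ assigns to the label of $v$. In a test, let $\ell^\star$ be the label of $u$.

For $\ell\ne\ell^\star$, the points $(u,z^\ell+s\mathbf 1)$ with $s\ne0$, together with one copy of $(u,z)$, carry every symbol once. For $\ell=\ell^\star$, the same holds with $(v,z')$ in place of $(u,z)$. So every test carries each symbol exactly $R$ times.

Map $Qq_j$ symbols to PU $j$, and send each block to the PU of its symbol. Split the extra vBSs in proportions $q$, which is possible because $Q$ divides $m_0$. Every slot is then balanced.

*NO case.* Fix an assignment. A vBS is drawn twice with probability at most $m^{-p-2}$, and costs are $O(m^{p/2})$. We may therefore drop the conditioning on distinctness, counting repeats with multiplicity, at an error of $O(1/m)$. We may also assume that the expected cost is at most $\Phi^\star$.

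Let $q+f(v,z)$ be the vector of fractions of block $(v,z)$ sent to the PUs. Given the tests, the $m$ TBs are assigned independently, the extra ones deterministically. Lemma 1 applies with
$$a=m^{-1/2}\Big(\kappa\sum_{i=1}^r\Delta^{(i)}+e\Big).$$
Here the $\Delta^{(i)}$ are independent copies of the vector test sum $\Delta$, and $e$ is fixed with $|e|\le2m_0\le2rRQ$. Note that $\kappa\ge m/(2rRQ)$. We first check the hypothesis of Lemma 3 for each coordinate $j$.

*Type (a).* Jensen's inequality gives $\mathbb E\varphi(a)\le\Phi^\star$, so $\|a\|_p\le C$. Since $r=1$, we get $\|\Delta_j\|_p\le CRm^{-1/2}$. This is the hypothesis with $k=p$.

*Type (b).* We have $\Pr[d\in\mathcal K]\ge1-\Phi^\star>0$ and $\mathbb E|d-a|^2\le1$. So $\Pr[|a|\le C]\ge c$. It follows that $U=\sum_i\Delta_j^{(i)}$ satisfies $\Pr[|U|\le CR^2]\ge c$.

The summands are bounded by $RQ$. If $\operatorname{Var}U>0$, the Berry–Esseen theorem bounds this probability by $CR^2/\sqrt{\operatorname{Var}U}$. Thus $\operatorname{Var}U\le CR^4$, and Chebyshev's inequality gives $|\mathbb EU|\le CR^2$. Hence $\mathbb E\Delta_j^2\le CR^4/r$. This is the hypothesis with $k=2$ and $p=1$.

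*Conclusion.* Apart from a fraction at most $1/(RQ)+m_0/m=o(1/L)$, the TBs come from points distributed as $(u,z)$. Lemma 3 gives
$$(\mathbb EM)_{jj}\le(1+o(1))\frac{q_j^2}{pL},\qquad\mathbb E|M|^2\le\frac1m\sum_i\mathbb E|f_i|^4=o(1/L).$$
Also $\mathbb EM\succeq0$ and $(\mathbb EM)\mathbf 1=0$. By (1), $\langle A,\mathbb EM\rangle\le(1+o(1))\Gamma/(pL)$. Finally, $\mathbb E|a|/\sqrt m\le\mathbb E|\Delta|+2m_0/m=o(1/L)$. Averaging (2) over the tests proves the second case. ∎

### F. Proof of Theorem 3

The upper bounds follow from Theorem 1 and Lemma 1. For the lower bound, suppose that a policy attains a level $c_1$ below the bound in Theorem 2. Choose $c_2$ strictly between the two.

Run the policy, with a polynomial clock, on $T(I)$ independent samples from $\mathcal D$. Accept if some $x_t$ has expected cost below $c_2$ under $\mathcal D$. This can be checked in polynomial time: $\mathcal D$ is explicit, and for fixed $m$ the cost is a finite table, which we approximate by rationals.

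In the NO case we never accept. In the YES case the traffic is balanceable, and $x_t$ is independent of $S_t$. By Markov's inequality, we accept with probability at least $1-c_1/c_2>0$. Hence NP = RP. ∎

### G. Proofs for Sec. IV

*Corollary 1.* By symmetry, $a^\star=0$ and $A$ is a multiple of the identity on $\mathcal H$. The constraints in (1) give $\operatorname{tr}M\le1/J$, with equality at $M=\Sigma/(J-1)$. So $\Gamma=\langle A,\Sigma\rangle/(J-1)$. The derivative of $\mathbb E\varphi(\sqrt t\,G)$ at $t=1$ is $\langle A,\Sigma\rangle/2>0$, and Theorem 3 gives the claim. For the overflow, $\Phi^\star=\sqrt{(J-1)/(2\pi)}$. ∎

*Proposition 1.* The loss is convex in the fractional assignment. Sampling increases it in expectation by at most $\sum_j\mathbb E[Y_j]_+$, where $Y_j$ is the centered load of PU $j$, with variance $\nu_j^2$. For sums of independent centered variables bounded by one, the Wasserstein distance to the normal law with the same variance is at most one [31]. So $\mathbb E[Y_j]_+\le\nu_j/\sqrt{2\pi}+1$.

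Since $\sum_j\nu_j^2\le m(1-1/J)$, we have $\sum_j\nu_j\le\sqrt{(J-1)m}$. This proves the upper bound. The lower bound is Corollary 1 for the overflow, multiplied by $\sqrt m$. ∎

*Corollary 2.* The utility lost in one slot, summed over the vBSs, is
$$\frac1{\sqrt m}\sum_j[d_j]_++\frac Jm\sum_j[d_j]_+^2.\tag{11}$$
Each vBS loses at most $J/m$. The $\alpha$-fair function is concave, with value $0$ and slope $1$ at utility one. Thus the fairness regret lies between the time average of (11) and $1+O(1/m)$ times that average.

Corollary 1 for the overflow gives the lower bound. Under Alg. 1, $\mathbb E|d|^2\le1+2\sqrt m\,\mathbb E|a|$. By (7), the second term of (11) averages to $O(m^{-1/2}L^{-2})$, so the upper bound matches. ∎

*Corollary 3.* For $2^b$ independent uniform assignments, the imbalances converge, together with their moments, to independent copies of $G$. The smallest norm among these copies has mean $O(2^{-b/(J-1)})$.

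Conversely, apply Theorem 2 with $\mathcal K$ the ball of radius $\epsilon$. In the NO case, every assignment has $\Pr[|d|\le\epsilon]\le C\epsilon^{J-1}+o(1)$. Take $\epsilon=(4C2^b)^{-1/(J-1)}$. By a union bound, every list of $2^b$ assignments has $\mathbb E\min|d|\ge\epsilon/2$ for large $m$. The argument of Appendix F, applied to lists, completes the proof. ∎
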